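\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ph}{\varphi}
\newcommand{\lm}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar{x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ic}{\mathbin{\square}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{\bf Variational Convexity and Untilted Moreau Envelopes\\ in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

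\noindent
{\small{\bf Abstract}. In a Euclidean space, a prox-bounded and prox-regular function is variationally convex at $\ox$ for $\ox^*$ exactly when its Moreau envelope with parameter $\lm$ is convex around $\ox+\lm\ox^*$ for all small $\lm>0$. The known Banach space versions of this criterion use a tilted envelope instead. We prove that the criterion holds for the ordinary envelope, tested at $\ox+\lm J^{-1}(\ox^*)$, if and only if the duality mapping $J$ is a homeomorphism of the space onto its dual. This covers all $L^p$ with $1<p<\infty$ and requires no weak lower semicontinuity. One implication of the criterion is equivalent to Fr\'echet smoothness of the norm, and in reflexive spaces the other is equivalent to Fr\'echet smoothness of the dual norm. We also determine when a sequence of parameters suffices. It does in $L^p$ for $p\le2$, whereas for $p>2$ the criterion can fail when just one null sequence of parameters is left untested.}

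\section{Introduction}\label{intro}

Rockafellar \cite{roc} called a function {\em variationally convex} if, near a given point of its subdifferential graph, its subgradients and the corresponding values are those of a convex minorant. Khanh, Mordukhovich and Phat \cite[Theorem~3.2]{kmp} showed that regularization turns this property into ordinary convexity. A prox-bounded lower semicontinuous function $\ph$ on $\R^n$ is variationally convex at $\ox$ for $\ox^*$ if and only if it is prox-regular there and its {\em Moreau envelope} $e_\lm\ph$ is convex around $\ox+\lm\ox^*$ for all small $\lm>0$. For later developments in finite dimensions, see \cite{gfr,phr}.

Khanh, Khoa, Mordukhovich and Phat \cite{kkmp} took the subject to infinite dimensions. They obtained the same criterion for weakly sequentially lower semicontinuous functions on Hilbert spaces \cite[Corollary~4.8]{kkmp}. In smooth $2$-uniformly convex spaces, they replaced $e_\lm\ph$ by the envelope of the {\em tilted} function $\ph-\ox^*$ \cite[Theorem~4.6]{kkmp}. The same device is used in their more extensive study \cite{kkmp2}. Outside of Hilbert spaces this changes the nature of the result, because each subgradient now requires its own regularization.

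We ask {\em whether the tilt is necessary}. Does the single family $e_\lm\ph$ detect variational convexity for all subgradients? The natural test point is $\ox+\lm w$, where $\ox^*\in J(w)$ and $J$ is the duality mapping. To our knowledge, this question has not been studied. Our main result, Theorem~\ref{main}, says that the untilted criterion is valid in a Banach space $X$ {\em if and only if $J$ is a homeomorphism of $X$ onto $X^*$}. In particular, it is valid in $L^p$ for every $1<p<\infty$, although these spaces are not $2$-uniformly convex when $p>2$. Weak lower semicontinuity turns out to be unnecessary.

The proofs in \cite{kmp,kkmp} rest on the representation of the proximal mapping of a prox-regular function as a single-valued resolvent, due to Poliquin and Rockafellar \cite{pr} and, in Banach spaces, to Bernard and Thibault \cite{bt}. That representation fails in our setting. Take $\R^2$ with the $\ell^4$ norm, $\ph(x)=x_2-x_1^2$, $\ox=0$, and $\ox^*=w=(0,1)$. Then
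$$
\ph(t,0)+\frac1{2\lm}\|\lm w-(t,0)\|^2=\frac\lm2-t^2+O(t^4),
$$
so $\ox$ is not a proximal point of $\ox+\lm w$ for any $\lm>0$. We therefore treat $\lm$ as a time variable. Local convexity of the envelopes in space forces the function $\lm\mapsto e_\lm\ph(\ox+\lm w)$ to be convex, and this forces $\ox$ to be a proximal point. The argument uses {\em every} small $\lm$, and Theorem~\ref{seq} identifies the norms for which this is unavoidable.

Section~\ref{prel} fixes the terminology and rewrites the envelopes as infimal convolutions. Section~\ref{nec} characterizes the norms for which variational convexity implies convexity of the envelopes, and Section~\ref{suf} treats the converse implication. Section~\ref{char} contains the main characterization, its version for sequences of parameters, and the consequences for Lebesgue spaces.

\section{Preliminaries and Reduction to Infimal Convolutions}\label{prel}

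Let $X$ be a real Banach space. We write $B_r$ and $\B_r$ for the open and closed balls of radius $r$ about the origin of $X$ or $X^*$, and $\delta_\Omega$ for the indicator function of a set $\Omega$. Put $q:=\frac12\|\cdot\|^2$. Its conjugate $q^*$ is half the squared dual norm, and its subdifferential is the {\em duality mapping}
$$
J(x)=\big\{x^*\in X^*\;\big|\;\la x^*,x\ra=\|x\|^2=\|x^*\|^2\big\}.
$$
The space $X$ is {\em Fr\'echet smooth} if $q$ is Fr\'echet differentiable on $X$. We use the following classical facts; see \cite{fab,phelps} for the first two and \cite{ar} for the third.
\begin{itemize}
\item[\bf(F1)] $X$ is Fr\'echet smooth if and only if $J$ is single-valued and norm-to-norm continuous.
\item[\bf(F2)] $J$ is onto if and only if $X$ is reflexive, and then $J^{-1}$ is the duality mapping of $X^*$. If $X^*$ is Fr\'echet smooth, then $X$ is reflexive.
\item[\bf(F3)] Let $X$ be reflexive, let $K\colon X\to\R$ be convex and continuous, and let $K^*$ be Fr\'echet differentiable at $p\in X^*$. Then $\nabla K^*(p)$ is the only minimizer of $K-p$, and every minimizing sequence of $K-p$ converges to it in norm.
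\end{itemize}

Let $\ph\colon X\to(-\infty,\infty]$ be proper and lower semicontinuous (l.s.c.). For $x\in\dom\ph$ and $\ve\ge0$, put
$$
\widehat\partial_\ve\ph(x):=\Big\{x^*\in X^*\;\Big|\;\liminf_{y\to x}\frac{\ph(y)-\ph(x)-\la x^*,y-x\ra}{\|y-x\|}\ge-\ve\Big\}.
$$
The convex set $\widehat\partial\ph(x):=\widehat\partial_0\ph(x)$ is the {\em regular subdifferential}. The {\em limiting subdifferential} $\partial\ph(x)$ consists of the weak$^*$ limits of sequences $x_n^*\in\widehat\partial_{\ve_n}\ph(x_n)$ with $x_n\to x$, $\ph(x_n)\to\ph(x)$, and $\ve_n\downarrow0$. It contains $\widehat\partial\ph(x)$, agrees with the usual subdifferential for convex $\ph$, and satisfies $\partial(\ph+\beta)=\partial\ph+\nabla\beta$ for $\beta\in\mathcal C^1$; see \cite[Chapter~1]{mor}.

A function is {\em prox-bounded} if it majorizes $-A(1+\|\cdot\|^2)$ for some $A>0$. The function $\ph$ is {\em prox-regular} at $\ox$ for $\ox^*\in\partial\ph(\ox)$ if there are $\ve,r>0$ such that
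\begin{equation}\label{prox}
\ph(z)\ge\ph(x)+\la x^*,z-x\ra-\frac r2\|z-x\|^2
\end{equation}
whenever $z,x\in\ox+\B_\ve$, $\ph(x)<\ph(\ox)+\ve$, and $x^*\in\partial\ph(x)\cap(\ox^*+\B_\ve)$. The next definition is from \cite{roc,kkmp}.

\begin{Definition}\label{vc}
The function $\ph$ is {\em variationally convex} at $\ox$ for $\ox^*\in\partial\ph(\ox)$ if there are a convex neighborhood $U\times V$ of $(\ox,\ox^*)$, a number $\ve>0$, and an l.s.c.\ convex function $\widehat\ph$ such that $\widehat\ph\le\ph$ on $U$,
\begin{equation}\label{vc1}
\big\{(x,x^*)\in(U\times V)\cap\gph\partial\ph\;\big|\;\ph(x)<\ph(\ox)+\ve\big\}=(U\times V)\cap\gph\partial\widehat\ph,
\end{equation}
and $\ph(x)=\widehat\ph(x)$ for every pair $(x,x^*)$ in this set.
\end{Definition}

Each pair in the set \eqref{vc1} satisfies
\begin{equation}\label{supp}
\ph(z)\ge\ph(x)+\la x^*,z-x\ra\quad\text{for all }z\in U.
\end{equation}
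Hence variational convexity implies prox-regularity.

The {\em Moreau envelope} of $\ph$ with parameter $\lm>0$ is
$$
e_\lm\ph(x):=\inf_{y\in X}\Big\{\ph(y)+\frac1{2\lm}\|x-y\|^2\Big\}.
$$
Our object of study is the set of parameters
$$
\Lambda_\ph(\ox,w):=\big\{\lm>0\;\big|\;e_\lm\ph\text{ is finite and convex on some ball centered at }\ox+\lm w\big\}.
$$
The radius of the ball may depend on $\lm$ in an arbitrary way.

Fix $(w,\ox^*)\in\gph J$ and $\ox\in\dom\ph$. Throughout the paper we write
$$
f(y):=\ph(\ox+y)-\ph(\ox)-\la\ox^*,y\ra,\qquad k(h):=q(w+h)-q(w)-\la\ox^*,h\ra,
$$
$$
k_\lm(z):=\lm k(z/\lm),\qquad u_\lm(x):=(f\ic k_\lm)(x):=\inf_{y\in X}\big\{f(y)+k_\lm(x-y)\big\}.
$$
The kernel $k$ is convex and Lipschitz on bounded sets. Since $\ox^*\in\partial q(w)$ and $k(h)\ge\frac12\|h\|^2-2\|w\|\,\|h\|$, we have
\begin{equation}\label{ker}
k(h)\ge k(0)=0\quad\text{and}\quad k(h)\ge\tfrac14\|h\|^2-C\quad\text{for all }h\in X,
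\end{equation}
where $C:=4\|w\|^2$. Direct calculation gives
$$
k^*(p)=q^*(\ox^*+p)-q^*(\ox^*)-\la p,w\ra\ge0,\qquad (k_\lm)^*=\lm k^*.
$$
The choices $y=x$ and $y=0$ show that $u_\lm\le f$ and $u_\lm\le k_\lm$.

\begin{Lemma}\label{red}
For all $x\in X$ and $\lm>0$,
\begin{equation}\label{shift}
e_\lm\ph(\ox+\lm w+x)=u_\lm(x)+\ph(\ox)+\la\ox^*,x\ra+\lm q(w).
\end{equation}
Thus $\lm\in\Lambda_\ph(\ox,w)$ if and only if $u_\lm$ is finite and convex around $0$. Moreover, $\ph$ is prox-bounded if and only if $f$ is, and $\ph$ is prox-regular (variationally convex) at $\ox$ for $\ox^*$ if and only if $f$ is prox-regular (variationally convex) at $0$ for $0$.
\end{Lemma}
\begin{proof}
Formula \eqref{shift} follows from
$$
\frac1{2\lm}\|\lm w+x-y\|^2=k_\lm(x-y)+\lm q(w)+\la\ox^*,x-y\ra.
$$
For the other statements, it suffices to check that the three properties survive the addition of a continuous affine function $a$ with $a(\ox)=0$. This is clear for prox-boundedness and, after decreasing $\ve$, for prox-regularity.

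Let \eqref{vc1} hold. Shrink $U$ and $V$ so that $|a(x)|<\ve/4$ and $\la x^*,x-\ox\ra<\ve/4$ on $U\times V$. By \eqref{supp} with $z=\ox$, every pair in the set \eqref{vc1} satisfies $\ph(x)+a(x)<\ph(\ox)+\ve/2$. Conversely, for $x\in U$ this inequality implies $\ph(x)<\ph(\ox)+\ve$. Hence Definition~\ref{vc} holds for $\ph+a$ with $\widehat\ph+a$, $V+\nabla a$, and $\ve/2$.
\end{proof}

In counterexamples we specify only $f$, with the understanding that $\ph=f+\ox^*$ and $\ox=0$. The second lemma confines the minimization to a small ball.

\begin{Lemma}\label{loc}
Let $\psi\colon X\to(-\infty,\infty]$ be proper and prox-bounded.
\begin{itemize}
\item[\bf(i)] The function $\psi\ic k_\lm$ is finite and prox-bounded for all small $\lm>0$.
\item[\bf(ii)] For every $\rho>0$, there is $\lm(\psi,\rho)>0$ such that
$$
\psi(y)+k_\lm(x-y)\ge1\quad\text{whenever }\;0<\lm\le\lm(\psi,\rho),\ \|x\|\le\rho/2,\ \|y\|\ge\rho.
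$$
\end{itemize}
\end{Lemma}
\begin{proof}
By \eqref{ker}, there is $A>0$ with
$$
\psi(y)+k_\lm(x-y)\ge\frac1{4\lm}\|x-y\|^2-A\|y\|^2-A-C\lm.
$$
For $\lm\le1/(8A)$, the right-hand side is at least $-2A\|x\|^2-A-C\lm$, which proves (i). In (ii) we have $\|x-y\|\ge\|y\|/2$. For $\lm<1/(16A)$, the right-hand side is then at least $(\frac1{16\lm}-A)\rho^2-A-C\lm$, which tends to $\infty$ as $\lm\downarrow0$.
\end{proof}

\section{Convexity of Envelopes and Smoothness of the Norm}\label{nec}

Whether variational convexity passes to the envelopes is decided by the behavior of the norm at the single point $w$. No assumption on the space is needed in this section.

\begin{Theorem}\label{thmA}
Let $X$ be a Banach space, and let $(w,\ox^*)\in\gph J$. The following assertions are equivalent, where $\ph$ ranges over the prox-bounded l.s.c.\ functions that are variationally convex at a point $\ox$ for $\ox^*$.
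\begin{itemize}
\item[\bf(i)] $q$ is Fr\'echet differentiable at $w$.
\item[\bf(ii)] For every such $\ph$, there are $\sigma,\lm_0>0$ for which $(x,\lm)\mapsto e_\lm\ph(x)$ is finite and jointly convex on the truncated cone
$$
\big\{(x,\lm)\;\big|\;0<\lm<\lm_0,\ \|x-\ox-\lm w\|<\sigma\lm\big\}.
$$
\item[\bf(iii)] For every such $\ph$ that is Lipschitz and weakly l.s.c., the set $\Lambda_\ph(\ox,w)$ is nonempty.
\end{itemize}
\end{Theorem}
\begin{proof}
Note that (i) means $k(h)=o(\|h\|)$ as $h\to0$.

We first prove (i)$\Longrightarrow$(ii). Take $\widehat f$ and $U\times V$ from Definition~\ref{vc} for $f$. Choose $\rho>0$ with $\B_\rho\times\B_\rho\subset U\times V$, and put $g:=\widehat f+\delta_{\B_\rho}$. Then $g\ge g(0)=0$, $g\le f$ on $\B_\rho$, and
\begin{equation}\label{contactA}
f(y)=g(y)\quad\text{whenever }\;y\in B_\rho\ \text{ and }\ \partial g(y)\cap B_\rho\ne\emptyset.
\end{equation}
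By (i), there is $\sigma>0$ with $k(h)\le\rho\|h\|/8$ on $\B_{2\sigma}$. Consequently,
\begin{equation}\label{small}
k_\lm(z)\le\rho\sigma\lm/4\quad\text{for }\|z\|\le2\sigma\lm.
\end{equation}
Choose a positive $\lm_0\le\min\{\lm(f,\rho),\lm(g,\rho)\}$ with $\sigma\lm_0\le\rho/2$ and $\rho\sigma\lm_0\le1$. The function $(x,\lm)\mapsto(g\ic k_\lm)(x)$ is finite, and it is jointly convex because $(z,\lm)\mapsto k_\lm(z)$ is. In view of \eqref{shift}, it suffices to show that
$$
u_\lm(x)=(g\ic k_\lm)(x)\quad\text{for }0<\lm<\lm_0\text{ and }\|x\|<\sigma\lm.
$$
Both sides are at most $k_\lm(x)\le1/4$. By Lemma~\ref{loc}(ii), both infima may be taken over $B_\rho$, and the inequality ``$\ge$'' follows.

For the opposite inequality, let $0<\eta<1/2$. Ekeland's variational principle and the convex sum rule give a point $y$ and subgradients $p\in\partial g(y)$, $p'\in\partial k_\lm(x-y)$ such that
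$$
g(y)+k_\lm(x-y)\le(g\ic k_\lm)(x)+\eta,\qquad\|p-p'\|\le\eta.
$$
Lemma~\ref{loc}(ii) yields $y\in B_\rho$. Add the inequalities $0\ge g(y)-\la p,y\ra$ and $k_\lm(z)\ge k_\lm(x-y)+\la p',z-x+y\ra$. Since $g$ and $k_\lm$ are nonnegative, we get
$$
k_\lm(z)\ge\la p',z-x\ra-\eta\rho\quad\text{for all }z\in X.
$$
Letting $z$ range over $x+\B_{\sigma\lm}$ and using \eqref{small}, we obtain $\|p'\|\le\rho/4+\eta\rho/(\sigma\lm)$. Thus $\|p\|<\rho$ when $\eta$ is small. Now \eqref{contactA} gives $f(y)=g(y)$, and so $u_\lm(x)\le(g\ic k_\lm)(x)+\eta$. Letting $\eta\downarrow0$ proves (ii).

Implication (ii)$\Longrightarrow$(iii) is obvious. To prove (iii)$\Longrightarrow$(i), suppose that (i) fails. Then there are $a>0$ and $h_n\to0$ with $k(h_n)>a\|h_n\|$. Define
$$
f(y):=\omega(\|y\|),\qquad\omega(s):=\frac a2\big(s+1-e^{-s}\big).
$$
The function $\omega$ is strictly concave, and $a/2<\omega'\le a$ on $[0,\infty)$. Hence $f$ is nonnegative, Lipschitz, and weakly l.s.c.

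Let $y\ne0$. Testing in the direction $-y$ shows that every $p\in\widehat\partial_\ve f(y)$ satisfies $\la p,y\ra\ge(a/2-\ve)\|y\|$. Since weak$^*$ convergent sequences are bounded, every $p\in\partial f(y)$ satisfies $\la p,y\ra\ge a\|y\|/2$. Take $\widehat f:=\frac a2\|\cdot\|\le f$, $U:=X$, and $V:=B_{a/2}$. Both sides of \eqref{vc1} then equal $\{0\}\times V$, so $f$ is variationally convex at $0$ for $0$.

Fix any $\lm>0$ and $n$, and put $x:=\lm h_n$. We have $u_\lm(x)\le f(x)\le a\|x\|<k_\lm(x)$. A minimizing sequence $(y_j)$ for $u_\lm(x)$ is bounded, and by the strict inequality it has no subsequence tending to $0$. Assume therefore that $\|y_j\|\to b>0$, and put $d_j:=y_j/\|y_j\|$. For $0<s<b$ and large $j$,
$$
u_\lm(x\pm sd_j)\le\omega(\|y_j\|\pm s)+k_\lm(x-y_j).
$$
It follows that
$$
\limsup_{j\to\infty}\big[u_\lm(x+sd_j)+u_\lm(x-sd_j)-2u_\lm(x)\big]\le\omega(b+s)+\omega(b-s)-2\omega(b)<0.
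$$
As $s$ can be arbitrarily small, $u_\lm$ is convex on no ball centered at $\lm h_n$. These centers tend to $0$, so $\Lambda_\ph(\ox,w)$ is empty.
\end{proof}

\section{Recovering Variational Convexity via Smoothness of the Dual Norm}\label{suf}

The converse implication rests on two lemmas. The first one holds for every norm and shows that $\ox$ is a proximal point of $\ox+\lm w$. Its proof uses the semigroup law
\begin{equation}\label{semi}
u_{s+t}=u_s\ic k_t\quad\text{for }s,t>0,
\end{equation}
familiar from the Hopf--Lax formula \cite[Section~3.3]{evans}. This law follows from $k_s\ic k_t=k_{s+t}$, which holds because $k$ is convex.

\begin{Lemma}\label{ray}
Let $X$ be a Banach space, and let $f$ be prox-bounded with $0\in\widehat\partial f(0)$. If $u_\lm$ is convex around $0$ for all small $\lm>0$, then $u_\lm(0)=0$ for all small $\lm>0$.
\end{Lemma}
\begin{proof}
By Lemma~\ref{loc}(i), there is $\lm_0>0$ such that $u_\lm$ is finite, prox-bounded, and convex around $0$ for $0<\lm<\lm_0$. Put $m(\lm):=u_\lm(0)\le0$. We establish three claims about this function.

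\medskip\noindent
{\bf Claim~1:} {\em $m(\lm)/\lm\to0$ as $\lm\downarrow0$.}\\[1ex]
By \eqref{ker}, there is $R>0$ with $k(h)\ge\|h\|$ for $\|h\|\ge R$. Given $\eta\in(0,1)$, choose $\rho>0$ with $f\ge-\eta\|\cdot\|$ on $B_\rho$. For $\lm\le\lm(f,\rho)$, the infimum defining $m(\lm)$ may be taken over $B_\rho$. Therefore
$$
0\ge m(\lm)\ge\lm\inf_{h\in X}\big\{k(h)-\eta\|h\|\big\}\ge-\lm\eta R.
$$

\noindent
{\bf Claim~2:} {\em For every $t\in(0,\lm_0)$, there is $c\in\R$ such that $m(s)\ge m(t)-c(s-t)$ for all $s$ near $t$.}\\[1ex]
Near the origin, $u_t$ is convex and bounded above by $k_t$, and so it is continuous and subdifferentiable there. Choose $p\in X^*$ and $\sigma>0$ with
\begin{equation}\label{locsub}
u_t(x)\ge m(t)+\la p,x\ra\quad\text{for }x\in\B_\sigma.
\end{equation}
We show that $c:=k^*(p)$ works on both sides of $t$.

Let $s<t$. By \eqref{semi}, we have $u_t((t-s)h)\le m(s)+(t-s)k(h)$ for all $h$. Together with \eqref{locsub}, this gives
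$$
m(s)\ge m(t)+(t-s)\big(\la p,h\ra-k(h)\big)\quad\text{whenever }\|h\|\le\frac\sigma{t-s}.
$$
By \eqref{ker}, the supremum defining $k^*(p)$ is finite and may be taken over a fixed ball. Hence $m(s)\ge m(t)+(t-s)c$ when $s$ is close to $t$.

Let $s>t$. By \eqref{semi},
$$
m(s)-m(t)=\inf_{x\in X}\big\{u_t(x)-m(t)+k_{s-t}(-x)\big\}.
$$
For $x\in\B_\sigma$, the expression in braces is at least $\la p,x\ra+k_{s-t}(-x)\ge-(s-t)c$. For $x\notin\B_\sigma$, it is at least $1$ when $s$ is close to $t$, by Lemma~\ref{loc}(ii) with $\psi=u_t-m(t)$. Since $c\ge0$, the claim follows.

\medskip\noindent
{\bf Claim~3:} {\em $m$ is convex on $(0,\lm_0)$.}\\[1ex]
As an infimum of continuous functions of $\lm$, the function $m$ is upper semicontinuous. Let $[a,b]\subset(0,\lm_0)$, and let $\ell$ be the affine function agreeing with $m$ at $a$ and $b$. Suppose that the maximum of $m-\ell$ on $[a,b]$ is positive, and let $t\in(a,b)$ be its smallest maximizer. By Claim~2, $m-\ell$ has a local affine minorant touching it at $t$. This minorant has slope zero, because $t$ is an interior maximizer. Thus $m-\ell$ is constant near $t$, contrary to the choice of $t$.

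\medskip
By Claims~1 and~3, the quotient $m(\lm)/\lm$ is nondecreasing and tends to $0$ as $\lm\downarrow0$. Hence $m\ge0$, and so $m=0$ on $(0,\lm_0)$.
\end{proof}

The second lemma needs only one value of $\lm$. Its Claim~2 is a local variant of the known principle that well-posedness of linear perturbations forces a function to agree with its closed convex hull; see \cite{vhz} and the references therein. The quadratic penalty in Claim~4 resembles the one in \cite[Theorem~3.4]{kkmp}. We add it to the convex hull instead of the function itself, which is why weak lower semicontinuity is not needed.

\begin{Lemma}\label{one}
Let $X^*$ be Fr\'echet smooth, and let $f$ be l.s.c., prox-bounded, and prox-regular at $0$ for $0$. Suppose that for some $0<\lm\le\lm(f,1)$, the function $u_\lm$ is finite and convex around $0$ with $u_\lm(0)=0$. Then $f$ is variationally convex at $0$ for $0$.
\end{Lemma}
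\begin{proof}
Write $u:=u_\lm$ and $K:=k_\lm$. By (F1) and (F2), the space $X$ is reflexive, $K^*$ is Fr\'echet differentiable, and $\nabla K^*\colon X^*\to X$ is continuous. Choose $\sigma\in(0,1)$ such that $u$ is finite and convex on $B_\sigma$. Since $u\le K$, it is continuous there, and some $v\in X^*$ satisfies
\begin{equation}\label{v}
\la v,x\ra\le u(x)\le\min\{f(x),K(x)\}\quad\text{for }x\in B_\sigma.
\end{equation}
Thus $v$ belongs to both $\partial K(0)$ and $\widehat\partial f(0)$. So does $0$, by \eqref{ker} and \eqref{prox}. As these sets are convex,
\begin{equation}\label{seg}
[0,v]\subset\partial K(0)\cap\widehat\partial f(0).
\end{equation}
Put $\tau:=\sigma/2$, and let $g$ be the greatest l.s.c.\ convex minorant of $f+\delta_{\B_\tau}$. By \eqref{v}, we have $g\ge v+\delta_{\B_\tau}$. In particular, $g(0)=0$ and $v\in\partial g(0)$. The rest of the proof consists of four claims.

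\medskip\noindent
{\bf Claim~1:} {\em There is $\alpha\in(0,\tau)$ such that, for $\|x\|<2\alpha$, every minimizing sequence for $u(x)$ eventually lies in $\B_\tau$.}\\[1ex]
Suppose not. Since $u\le K$, we find $x_n\to0$ and $y_n\notin\B_\tau$ with $f(y_n)+K(x_n-y_n)\le o(1)$. Lemma~\ref{loc}(ii) gives $\|y_n\|<1$ for large $n$. As $K$ is Lipschitz on bounded sets, $f(y_n)+K(-y_n)\le o(1)$. By \eqref{v} and the convexity of $K$,
$$
\sigma\la v,y_n\ra\le u(\sigma y_n)\le f(y_n)+(1-\sigma)K(-y_n)\le-\sigma K(-y_n)+o(1).
$$
Thus $(-y_n)$ is a minimizing sequence of $K-v$, whose minimizer is $0$. By (F3), we get $y_n\to0$, a contradiction.

\medskip\noindent
{\bf Claim~2:} {\em There is $\gamma>0$ such that $f(y)=g(y)$ whenever $\|y\|<\alpha$ and some $p\in\partial g(y)$ satisfies $\dist(p,[0,v])<\gamma$.}\\[1ex]
By \eqref{seg}, the continuous mapping $\nabla K^*$ vanishes on the compact segment $[0,v]$. Choose $\gamma>0$ such that $\|\nabla K^*(p)\|<\alpha$ when $\dist(p,[0,v])<\gamma$. Given $y$ and $p$ as in the claim, put $h:=\nabla K^*(p)$. The function $z\mapsto u(z+h)-K(h)$ is convex and continuous on $\B_\tau$, and it is majorized by $f$. It is therefore majorized by $g$ on $\B_\tau$, and so
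\begin{equation}\label{upper}
u(y+h)\le g(y)+K(h).
\end{equation}
By Claim~1, there is a minimizing sequence $(y_n)\subset\B_\tau$ for $u(y+h)$. Put $h_n:=y+h-y_n$. From $f(y_n)\ge g(y_n)\ge g(y)+\la p,y_n-y\ra$ we obtain
$$
f(y_n)+K(h_n)\ge g(y)+K(h)+\big[K(h_n)-K(h)-\la p,h_n-h\ra\big].
$$
The term in square brackets is nonnegative, and by \eqref{upper} it tends to $0$. Now (F3) yields $h_n\to h$, that is, $y_n\to y$. Since $f$ is l.s.c.,
$$
f(y)\le\lim_{n\to\infty}f(y_n)=u(y+h)-K(h)\le g(y)\le f(y).
$$

\noindent
{\bf Claim~3:} {\em $0\in\partial g(0)$, that is, $g\ge0$.}\\[1ex]
If $q$ is G\^ateaux differentiable at $w$, then $v=0$ and there is nothing to prove. In general, we move from $v$ to $0$ in finitely many steps. It suffices to show that if $p,p'\in[0,v]$, $p\in\partial g(0)$, and $\|p-p'\|\le\gamma/4$, then $p'\in\partial g(0)$.

Put $g_1:=g-p'$, so that $g_1\ge-\frac\gamma4\|\cdot\|$. Suppose that $g_1(d)<0$ for some $d\in X$. For $t\in(0,1)$, let $z_t$ minimize $g_1+\frac\gamma2\|\cdot-td\|$. Such a point exists because $X$ is reflexive and $\dom g$ is bounded. We have
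$$
-\frac\gamma4\|z_t\|+\frac\gamma2\|z_t-td\|\le g_1(z_t)+\frac\gamma2\|z_t-td\|\le g_1(td)\le tg_1(d)<0,
$$
whence $\|z_t\|\le2t\|d\|$. By the sum rule, $g$ has a subgradient at $z_t$ within distance $\gamma/2$ of $p'$. For small $t$, Claim~2 therefore gives
$$
f(z_t)-\la p',z_t\ra=g_1(z_t)\le tg_1(d).
$$
Since $\|z_t\|=O(t)$ and $g_1(d)<0$, this contradicts the inclusion $p'\in\widehat\partial f(0)$ from \eqref{seg}.

\medskip\noindent
{\bf Claim~4:} {\em For small $\ve>0$, Definition~{\rm\ref{vc}} holds for $f$ with $\widehat f=g$ and $U\times V=B_\ve\times B_\ve$.}\\[1ex]
Let $\ve_0,r>0$ be constants of prox-regularity of $f$, and let $0<\ve<\min\{\alpha,\gamma,\ve_0\}$. Take $(y,p)\in(B_\ve\times B_\ve)\cap\gph\partial f$ with $f(y)<\ve$. Let $z$ minimize the convex function $g-\la p,\cdot-y\ra+r\|\cdot-y\|^2$. Then
\begin{equation}\label{pen}
g(z)-\la p,z-y\ra+r\|z-y\|^2\le g(y)\le f(y),
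\end{equation}
and some $p'\in\partial g(z)$ satisfies $\|p'-p\|=2r\|z-y\|$. Claim~3 and \eqref{pen} give $r\|z-y\|^2\le\ve+\ve\|z-y\|$. Thus we can fix $\ve$, independently of $(y,p)$, so small that $\|z\|<\min\{\alpha,\ve_0\}$ and $\|p'\|<\gamma$.

By Claim~2, we have $f(z)=g(z)$. Prox-regularity now shows that the left-hand side of \eqref{pen} is at least $f(y)+\frac r2\|z-y\|^2$. Consequently, $z=y$, $f(y)=g(y)$, and $p=p'\in\partial g(y)$.

Conversely, let $(y,p)\in(B_\ve\times B_\ve)\cap\gph\partial g$. By Claim~2, $f(y)=g(y)\le\la p,y\ra<\ve^2<\ve$. Since $f\ge g$ around $y$, we also have $p\in\widehat\partial f(y)\subset\partial f(y)$. This proves the claim and the lemma.
\end{proof}

We now obtain the dual counterpart of Theorem~\ref{thmA}. By (F2), the reflexivity assumed in it says precisely that every $\ox^*\in X^*$ has a test direction $w$.

\begin{Theorem}\label{thmB}
For a reflexive Banach space $X$, the following assertions are equivalent.
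\begin{itemize}
\item[\bf(i)] $X^*$ is Fr\'echet smooth.
\item[\bf(ii)] Let $(w,\ox^*)\in\gph J$, and let $\ph$ be l.s.c., prox-bounded, and prox-regular at $\ox$ for $\ox^*$. If $\Lambda_\ph(\ox,w)$ contains all small $\lm>0$, then $\ph$ is variationally convex at $\ox$ for $\ox^*$.
\item[\bf(iii)] Assertion {\rm(ii)} holds for weakly l.s.c.\ functions $\ph$.
\end{itemize}
\end{Theorem}
\begin{proof}
Prox-regularity yields $0\in\widehat\partial f(0)$, so (i)$\Longrightarrow$(ii) follows from Lemmas~\ref{red}, \ref{ray}, and~\ref{one}. Implication (ii)$\Longrightarrow$(iii) is obvious.

To prove (iii)$\Longrightarrow$(i), suppose that $q^*$ is not Fr\'echet differentiable at $\ox^*$, and pick $w\in J^{-1}(\ox^*)$. We shall perturb a convex function on faces that do not contribute to its envelopes near the test points. Since $k^*(p)$ is not $o(\|p\|)$, there are $a>0$ and nonzero $p_n\to0$ with
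\begin{equation}\label{rough}
k^*(p_n)\ge a\|p_n\|.
\end{equation}
After passing to a subsequence, we have $\|p_1\|\le1$ and $\|p_{n+1}\|\le c_n:=5^{-n}\|p_n\|$. Define
$$
\ell_n(y):=\la p_n,y\ra-c_n,\qquad g:=\max\Big\{0,\ \sup_{n\ge1}\ell_n\Big\},
$$
$$
\Omega_n:=\big\{y\in X\;\big|\;c_n<\ell_n(y)<3c_n\ \text{ and }\ \ell_j(y)<0\text{ for }j<n\big\}.
$$
The function $g$ is convex and Lipschitz with $g\ge g(0)=0$. The sets $\Omega_n$ are open, are pairwise disjoint, and do not contain $0$. For $y\in B_1$ and $j>n$, we have $\ell_j(y)<\|p_j\|\le c_n$. Hence
\begin{equation}\label{face}
g=\ell_n\quad\text{on }\Omega_n\cap B_1.
\end{equation}
Choose $y_n$ with $\la p_n,y_n\ra=3c_n$ and $\|y_n\|\le4\cdot5^{-n}$. For $j<n$, we have $\la p_j,y_n\ra\le4\cdot5^{-n}\|p_j\|<c_j$. Thus $y_n\in\Omega_n\cap B_1$.

Let $L_n:=(\ell_1,\ldots,\ell_n)\colon X\to\R^n$. Take a nonnegative $\mathcal C^\infty$ function $b_n$ on $\R^n$, with compact support in $(-\infty,0)^{n-1}\times(c_n,3c_n)$, whose only maximizer is $L_n(y_n)$. Scale it so that $\beta_n:=b_n\circ L_n$ and its first two derivatives are bounded in norm by $2^{-n}$. Put
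$$
\beta:=\sum_{n=1}^\infty\beta_n,\qquad f:=g+\beta.
$$
The function $\beta$ vanishes outside $\bigcup_n\Omega_n$ and has a $1$-Lipschitz derivative. It is weakly continuous, being a uniform limit of weakly continuous functions. Therefore $f$ is weakly l.s.c.\ and $f\ge f(0)=0$. Since $\partial f=\partial g+\nabla\beta$, the function $f$ is prox-regular at $0$ for $0$ with $r=1$.

Near $y_n$ we have $f=\ell_n+\beta_n$. It follows that $\nabla f(y_n)=p_n$ and
$$
f(y_n+ty_n)<f(y_n)+\la p_n,ty_n\ra\quad\text{for small }t\ne0.
$$
Since $(y_n,p_n,f(y_n))\to(0,0,0)$, this rules out \eqref{supp}. Thus $f$ is not variationally convex at $0$ for $0$.

It remains to show that $u_\lm$ is convex around $0$ for every $\lm\le\lm(g,1)$. Let $\|x\|<\min\{1/2,a\lm\}$ and $k_\lm(x)<1$. By reflexivity, the function $g+k_\lm(x-\cdot)$ has a minimizer $y$, and $y\in B_1$ by Lemma~\ref{loc}(ii). Suppose that $y\in\Omega_n$. Then $\la p_n,y\ra>0$, and \eqref{face} gives $p_n\in\partial k_\lm(x-y)$. The Fenchel equality and \eqref{rough} yield
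$$
\|p_n\|\,\|x\|\ge\la p_n,x-y\ra=k_\lm(x-y)+\lm k^*(p_n)\ge a\lm\|p_n\|,
$$
which is impossible. Hence $f(y)=g(y)$. As $f\ge g$, the function $u_\lm$ agrees with the convex function $g\ic k_\lm$ around $0$. So (iii) fails.
\end{proof}

\section{Characterizations of Variational Convexity via Untilted Envelopes}\label{char}

Combining the two preceding sections, we find all Banach spaces to which the Euclidean criterion of \cite[Theorem~3.2]{kmp} extends.

\begin{Theorem}\label{main}
For a Banach space $X$, the following assertions are equivalent.
\begin{itemize}
\item[\bf(i)] The duality mapping $J$ is a homeomorphism of $X$ onto $X^*$ in the norm topologies.
\item[\bf(ii)] Both $X$ and $X^*$ are Fr\'echet smooth.
\item[\bf(iii)] For every prox-bounded l.s.c.\ function $\ph$ on $X$ and every $(\ox,\ox^*)\in\gph\partial\ph$, the following two properties are equivalent:
\begin{itemize}
\item[\bf(a)] $\ph$ is variationally convex at $\ox$ for $\ox^*$;
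\item[\bf(b)] $\ph$ is prox-regular at $\ox$ for $\ox^*$, and there is $w\in J^{-1}(\ox^*)$ such that $e_\lm\ph$ is convex around $\ox+\lm w$ for all small $\lm>0$.
\end{itemize}
\item[\bf(iv)] Assertion {\rm(iii)} holds for weakly l.s.c.\ functions $\ph$.
\end{itemize}
\end{Theorem}
\begin{proof}
The equivalence of (i) and (ii) follows from (F1) and (F2). Assume (ii). Then $J$ is onto, so \eqref{supp} and Theorem~\ref{thmA} give (a)$\Longrightarrow$(b). Theorem~\ref{thmB} gives (b)$\Longrightarrow$(a). Thus (ii) implies (iii), which clearly implies (iv).

Assume (iv). Applying (a)$\Longrightarrow$(b) to continuous linear functions shows that $J$ is onto, and so $X$ is reflexive. By (b)$\Longrightarrow$(a) and Theorem~\ref{thmB}, the space $X^*$ is Fr\'echet smooth. Hence $J^{-1}$ is single-valued, and the vector $w$ in (b) is determined by $\ox^*$. Implication (a)$\Longrightarrow$(b) now yields assertion (iii) of Theorem~\ref{thmA} for every $(w,\ox^*)\in\gph J$. Therefore $X$ is Fr\'echet smooth.
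\end{proof}

In these spaces, Theorem~\ref{thmA} shows that property (b) improves itself: convexity on balls of unspecified radii implies joint convexity in $(x,\lm)$ on a truncated cone.

Next we ask how many parameters have to be tested. The answer depends on a quantitative property of the norm, namely a pointwise form of the $2$-uniform convexity assumed in \cite{kkmp}.

\begin{Theorem}\label{seq}
Let $X^*$ be Fr\'echet smooth, and let $(w,\ox^*)\in\gph J$. The following assertions are equivalent, where $\ph$ ranges over the prox-bounded l.s.c.\ functions that are prox-regular at a point $\ox$ for $\ox^*$.
\begin{itemize}
\item[\bf(i)] There is $L>0$ with $\|J^{-1}(x^*)-w\|\le L\|x^*-\ox^*\|$ for all $x^*\in X^*$.
\item[\bf(ii)] There is $c>0$ with $q(w+h)\ge q(w)+\la\ox^*,h\ra+c\|h\|^2$ for all $h\in X$.
\item[\bf(iii)] Every such $\ph$ is variationally convex at $\ox$ for $\ox^*$ provided that $\Lambda_\ph(\ox,w)$ contains a sequence tending to $0$.
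\item[\bf(iv)] Every such $\ph$ is variationally convex at $\ox$ for $\ox^*$ provided that $\Lambda_\ph(\ox,w)$ contains all small $\lm>0$ outside some sequence tending to $0$.
\end{itemize}
When these assertions fail, there is a counterexample to {\rm(iv)} with a Lipschitz derivative.
\end{Theorem}
\begin{proof}
Assertion (i) says that $\|\nabla k^*(p)\|\le L\|p\|$, and (ii) says that $k\ge c\|\cdot\|^2$. If (i) holds, integration gives $k^*\le\frac L2\|\cdot\|^2$, and conjugation gives (ii). If (ii) holds and $h=\nabla k^*(p)$, then $c\|h\|^2\le k(h)\le\la p,h\ra$, which gives (i).

To prove (ii)$\Longrightarrow$(iii), use prox-regularity to find $\rho,r>0$ with $f\ge-\frac r2\|\cdot\|^2$ on $B_\rho$. For $\lm\le\min\{2c/r,\lm(f,\rho)\}$, we have $f(y)+k_\lm(-y)\ge0$ for all $y$, and so $u_\lm(0)=0$. Thus Lemma~\ref{one} applies to every sufficiently small $\lm\in\Lambda_\ph(\ox,w)$. Implication (iii)$\Longrightarrow$(iv) is obvious.

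Suppose now that (ii) fails, and take $h_n\ne0$ with $k(h_n)/\|h_n\|^2\to0$. This sequence is bounded by \eqref{ker}, so $k(h_n)\to0$. By (F3), we have $h_n\to0$ and $k(h_n)>0$. The vectors $h_n/\sqrt{k(h_n)}$ are unbounded. By the uniform boundedness principle, there is a norm-one functional $e^*\in X^*$ such that, along a subsequence,
$$
s_n:=-\la e^*,h_n\ra>0\quad\text{and}\quad k(h_n)/s_n^2\to0.
$$
Define
$$
\kappa(s):=\min\big\{k(h)\;\big|\;\la e^*,h\ra=-s\big\},\qquad\kappa_\lm(s):=\lm\kappa(s/\lm).
$$
The minimum is attained by reflexivity. The uniqueness in (F3) makes $k$ strictly convex, and hence $\kappa$ is strictly convex. Furthermore, $\kappa\ge\kappa(0)=0$, $\kappa(s)\ge s^2/4-C$, and $\kappa(s_n)/s_n^2\to0$.

Define $\theta\colon\R\to\R$ by
$$
\theta(s)=0\ \text{ for }s\le0,\qquad\theta(s)=s(s-1)(s-2)\ \text{ on }[1,2],\qquad\theta(2s)=-4\theta(s)\ \text{ for }s>0.
$$
The cubic has slope $-1$ at $1$ and slope $2$ at $2$, and its second derivative on $[1,2]$ lies in $[0,6]$. Hence $\theta$ is differentiable, $\theta'$ is $6$-Lipschitz, and $|\theta(s)|\le3s^2$. The set where $\theta<0$ is the union of the intervals $I_j:=(4^j,2\cdot4^j)$, $j\in\mathbb Z$, and $\theta$ is convex on each of them. At their midpoints, $\theta(s)=-s^2/6$.

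Put $f(y):=\theta(\la e^*,y\ra)$. This function is prox-bounded, has a Lipschitz derivative, and satisfies $\nabla f(0)=0$. In particular, it is prox-regular at $0$ for $0$. It takes negative values arbitrarily close to $0$, so by \eqref{supp} it is not variationally convex there. We have
$$
u_\lm(x)=\inf_{s\in\R}\Theta_\lm(s,\la e^*,x\ra),\qquad\Theta_\lm(s,\xi):=\theta(s)+\kappa_\lm(s-\xi).
$$
Let $0<\lm\le1/16$. Then $\Theta_\lm$ is continuous, and it is coercive in $s$ uniformly for $|\xi|\le1$. Denote by $M(\lm)$ the nonempty compact set of minimizers of $\Theta_\lm(\cdot,0)$.

\medskip\noindent
{\bf Claim~1:} {\em $M(\lm)\subset\bigcup_jI_j$.}\\[1ex]
For each $n$, some $I_j$ has its midpoint $t_n$ in $(\lm s_n/4,\lm s_n]$. Since $\kappa$ is increasing on $[0,\infty)$,
$$
\Theta_\lm(t_n,0)\le-\frac{\lm^2s_n^2}{96}+\lm\kappa(s_n)<0\quad\text{for large }n.
$$
As $\kappa_\lm\ge0$, it follows that $\theta<0$ on $M(\lm)$.

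\medskip\noindent
{\bf Claim~2:} {\em If $M(\lm)$ lies in a single interval $I_j$, then $u_\lm$ is convex around $0$.}\\[1ex]
As $\xi\to0$, the minimizers of $\Theta_\lm(\cdot,\xi)$ remain bounded, and their cluster points belong to $M(\lm)$. Hence they lie in the open interval $I_j$ when $|\xi|$ is small. Since $\Theta_\lm$ is jointly convex on $I_j\times\R$, its infimum over $s\in I_j$ is convex in $\xi$.

\medskip\noindent
{\bf Claim~3:} {\em For each $a\in(0,1/16)$, there are only finitely many $\lm\in[a,1/16]$ such that $M(\lm)$ meets more than one $I_j$.}\\[1ex]
Let $\lm<\mu\le1/16$. The function $\kappa_\lm-\kappa_\mu$ has right derivative $\kappa'_+(s/\lm)-\kappa'_+(s/\mu)>0$ at every $s>0$, and so it is strictly increasing on $[0,\infty)$. For $s\in M(\lm)$ and $s'\in M(\mu)$, adding the two optimality inequalities gives $(\kappa_\lm-\kappa_\mu)(s)\le(\kappa_\lm-\kappa_\mu)(s')$. Therefore
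\begin{equation}\label{mono}
\max M(\lm)\le\min M(\mu).
\end{equation}
If $M(\lm)$ meets two of the intervals, then $\min M(\lm)<3\cdot4^j<\max M(\lm)$ for some $j$. By \eqref{mono}, different values of $\lm$ give different values of $j$. For $\lm\in[a,1/16]$, the point $3\cdot4^j$ lies in the compact subinterval $[\min M(a),\max M(1/16)]$ of $(0,\infty)$. This leaves only finitely many possibilities for $j$.

\medskip
By the three claims, $\Lambda_\ph(\ox,w)$ contains $(0,1/16]$ except for a sequence tending to $0$. Thus (iv) fails.
\end{proof}

In Lebesgue spaces, the two theorems give a complete answer.

\begin{Corollary}\label{Lp}
Let $X=L^p(\mu)$ with $1<p<\infty$, let $\ox^*\in X^*$, and let $w:=J^{-1}(\ox^*)$.
\begin{itemize}
\item[\bf(i)] A prox-bounded l.s.c.\ function $\ph$ with $\ox^*\in\partial\ph(\ox)$ is variationally convex at $\ox$ for $\ox^*$ if and only if it is prox-regular there and $e_\lm\ph$ is convex around $\ox+\lm w$ for all small $\lm>0$.
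\item[\bf(ii)] If $p\le2$, it suffices in {\rm(i)} to test any one sequence $\lm_n\downarrow0$.
\item[\bf(iii)] If $p>2$, $\dim X=\infty$, and $\ox^*\ne0$, then there is a function $\ph$ with a Lipschitz derivative and $\nabla\ph(0)=\ox^*$ that is not variationally convex at $0$ for $\ox^*$, although $e_\lm\ph$ is convex around $\lm w$ for all small $\lm>0$ outside a sequence tending to $0$.
\end{itemize}
\end{Corollary}
\begin{proof}
Both $X$ and $X^*$ are uniformly smooth, so (i) follows from Theorem~\ref{main}. For $p\le2$, the inequality
$$
\|x+h\|^2+\|x-h\|^2\ge2\|x\|^2+2(p-1)\|h\|^2
$$
of \cite{bcl} shows that $q$ is strongly convex. This gives assertion (ii) of Theorem~\ref{seq} and proves (ii).

For $p>2$, the norm of $X$ is of class $\mathcal C^2$ away from the origin \cite[Section~V.1]{dgz}. If assertion (ii) of Theorem~\ref{seq} held at some $w\ne0$, the bounded symmetric form $\nabla^2q(w)$ would be coercive, and $X$ would be isomorphic to a Hilbert space. This is impossible because $X$ contains a copy of $\ell^p$. Thus (iii) follows from Theorem~\ref{seq}.
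\end{proof}

For $p=2$, Corollary~\ref{Lp} gives \cite[Corollary~4.8]{kkmp} without weak sequential lower semicontinuity. We end with two comments on the scope of the results.

\begin{Remark}
Tilting amounts to applying the results above to $\ph-\ox^*$ and the pair $(0,0)\in\gph J$. Since $q$ is Fr\'echet differentiable at the origin for every norm, the obstruction in Theorem~\ref{thmA} then disappears. Hence, when $X^*$ is Fr\'echet smooth, as it is for all the $2$-uniformly convex spaces considered in \cite{kkmp}, the tilt is needed for a subgradient $\ox^*$ exactly when $q$ is not Fr\'echet differentiable at $J^{-1}(\ox^*)$.
\end{Remark}

\begin{Remark}
The arguments concerning $u_\lm$ use only that $k$ is convex, is Lipschitz on bounded sets, and satisfies \eqref{ker}, together with the stated differentiability and growth properties of $k$ and $k^*$. They therefore apply to $k=\frac1s\|\cdot\|^s$ with $s>2$ on a nonzero Hilbert space, which generates the high-order Moreau envelopes studied in \cite{ka}. Thus a prox-bounded l.s.c.\ function that is prox-regular at $\ox$ for $0$ is variationally convex there if and only if its envelope of order $s$ is convex around $\ox$ for all small parameters. Since this kernel has no quadratic growth at the origin, a sequence of parameters does not suffice, even on the real line.
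\end{Remark}

\begin{thebibliography}{99}

\bibitem{ar} E. Asplund and R. T. Rockafellar, Gradients of convex functions, {\em Trans. Amer. Math. Soc.} 139 (1969), 443--467.

\bibitem{bcl} K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, {\em Invent. Math.} 115 (1994), 463--482.

\bibitem{bt} F. Bernard and L. Thibault, Prox-regularity of functions and sets in Banach spaces, {\em Set-Valued Anal.} 12 (2004), 25--47.

\bibitem{dgz} R. Deville, G. Godefroy and V. Zizler, {\em Smoothness and Renormings in Banach Spaces}, Longman, Harlow, 1993.

\bibitem{evans} L. C. Evans, {\em Partial Differential Equations}, 2nd ed., Amer. Math. Soc., Providence, 2010.

\bibitem{fab} M. Fabian, P. Habala, P. H\'ajek, V. Montesinos and V. Zizler, {\em Banach Space Theory}, Springer, New York, 2011.

\bibitem{gfr} H. Gfrerer, On second-order variational analysis of variational convexity of prox-regular functions, arXiv:2408.13795.

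\bibitem{ka} A. Kabgani and M. Ahookhosh, Moreau envelope and proximal-point methods under the lens of high-order regularization, arXiv:2503.04577.

\bibitem{kkmp} P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, Variational convexity of functions in Banach spaces, arXiv:2212.06945.

\bibitem{kkmp2} P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, Variational and strong variational convexity in infinite-dimensional variational analysis, arXiv:2309.13779.

\bibitem{kmp} P. D. Khanh, B. S. Mordukhovich and V. T. Phat, Variational convexity of functions and variational sufficiency in optimization, {\em SIAM J. Optim.} 33 (2023), 1121--1158.

\bibitem{mor} B. S. Mordukhovich, {\em Variational Analysis and Generalized Differentiation, I: Basic Theory}, Springer, Berlin, 2006.

\bibitem{phr} V. T. Phat and R. T. Rockafellar, Convexity characterizations of functions and sets via variational modulus of convexity, arXiv:2611.39392.

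\bibitem{phelps} R. R. Phelps, {\em Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Springer, Berlin, 1993.

\bibitem{pr} R. A. Poliquin and R. T. Rockafellar, Prox-regular functions in variational analysis, {\em Trans. Amer. Math. Soc.} 348 (1996), 1805--1838.

\bibitem{roc} R. T. Rockafellar, Variational convexity and the local monotonicity of subgradient mappings, {\em Vietnam J. Math.} 47 (2019), 547--561.

\bibitem{vhz} M. Volle, J.-B. Hiriart-Urruty and C. Z\u{a}linescu, When some variational properties force convexity, {\em ESAIM Control Optim. Calc. Var.} 19 (2013), 701--709.

\end{thebibliography}

\end{document}
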